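\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ntsc}{\textbf{NTSC}\xspace}
\newcommand{\wntsc}{\textbf{weak-NTSC}\xspace}

\title{Finding $k$ in $k$-means by counting disjoint balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Bhattacharyya, Kannan and Kumar proved that the number $k$ of clusters can be computed from the data alone in polynomial time, provided the clusters are well separated and have no tight sub-cluster (\ntsc). We give an elementary proof of about one page. For each $t$, we project the data onto its top $t$ singular directions, put a ball around every projected point, and greedily select disjoint balls. No $t$ yields more than $k$ balls, and some $t$ yields $k$, so the largest count is the answer. The proof uses weaker hypotheses than the original. It needs only the weak form of \ntsc, and a separation of order $1/w_0^{4}$ standard deviations in place of $1/w_0^{11}$, where $w_0$ is the unknown minimum cluster weight.

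\section{Introduction}

Suppose $n$ points in $\R^d$ have a hidden \emph{Ground Truth (GT)} partition into clusters $C_1,\ldots,C_k$, each holding at least a fraction $w_0$ of the points. Neither $k$ nor $w_0$ is given, and we want to find $k$. For a finite collection $S$ of points, write
\[
\mu(S)=\frac1{|S|}\sum_{y\in S}y,\qquad
\sigma(S)^2=\max_{|v|=1}\frac1{|S|}\sum_{y\in S}\bigl(v\cdot(y-\mu(S))\bigr)^2 .
\]
Bhattacharyya, Kannan and Kumar~\cite{BKK20} imposed two deterministic conditions on the GT. \emph{Separation} puts the means many standard deviations apart. \ntsc forbids a large subset of a cluster from having a much smaller $\sigma$ than the cluster itself. Each condition has a strong and a weak form, recalled in Section~\ref{sec:prel}. They first showed that the weak forms determine $k$.

\begin{theorem}[{\cite[Theorem 1.1]{BKK20}}]\label{thm:ident}
If the GT obeys the minimum weight condition, weak separation and \wntsc, then $k$ is the fewest parts in any partition of the data whose parts all satisfy \wntsc.
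\end{theorem}

This gives an exponential time procedure. Their main result~\cite[Theorem 1.2]{BKK20} is that, under strong separation and \ntsc, polynomial time is enough. The purpose of this paper is to prove that result simply.

\subsection{Our Contributions}
\begin{itemize}
\item A short proof of the main theorem of~\cite{BKK20}: it consists of Claims~\ref{cl:avg} and~\ref{cl:sub} and Lemmas~\ref{lem:upper} and~\ref{lem:lower}. Beyond averaging, it uses only the fact that the singular value decomposition (SVD) gives the best low-rank approximation.
\item Weaker hypotheses: we need only \wntsc, and a smaller separation. In~\cite[Theorem 1.3]{BKK20}, \wntsc is handled by a second algorithm, which solves convex programs and must be told $w_0$. That theorem follows from ours as well.
\item A simpler algorithm: it uses one SVD, distance computations and sorting. It also yields an approximate clustering (Corollary~\ref{cor:cluster}).
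\end{itemize}

\subsection{Statement of the Main Result and Our Techniques}

\begin{theorem}\label{thm:main}
There is a deterministic polynomial time algorithm which, given only the points, outputs $k$ whenever the GT obeys the minimum weight condition, \wntsc, and strong separation with $\gamma\ge 13000/w_0^4$.
\end{theorem}

Theorem 1.2 of~\cite{BKK20} assumes \ntsc, which implies \wntsc, and takes $\gamma=K/w_0^{11}$ for a large enough constant $K$. It is therefore a special case.

The algorithm of~\cite{BKK20} guesses $w_0$, peels off clusters one at a time, and then tests the guess by pruning tight subsets from the clusters it has found. The analysis must follow the misplaced points through the peeling. It must then show that the test accepts the right guess, and that it rejects both too few and too many clusters. This takes sixteen lemmas, claims and corollaries.

We arrange that \emph{a wrong guess can only undercount}, so that no guess has to be tested. By \wntsc, a large piece of a cluster that sits in a small region forces the whole cluster to have small $\sigma$, and so forces the mean of the cluster to be nearby. Hence any ball holding many projected points, once suitably inflated, contains a true mean. At most $k$ such balls can be disjoint. For a good guess, each cluster supplies a ball that is small compared with the separation, and greedy selection finds $k$ disjoint balls. No data point is ever removed or assigned to a cluster, so there are no errors to follow.

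\subsection{Related Work}

The model is that of~\cite{BKK20}, and two of our ingredients appear there. Claim~\ref{cl:sub} is a form of their Claim 1.1 and Lemma 2.1, which they too use to rule out overcounting. Their Lemma 3.1 shows that SVD projection nearly preserves the means, a standard idea in spectral clustering~\cite{VW04,AM05,KK10}. We prove what we need of both. Giving each point the radius that captures a fixed fraction of the data, and selecting balls greedily by radius, is the density net construction of Chan, Dinitz and Gupta~\cite{CDG06}; see also Jung, Kannan and Lutz~\cite{JKL19}. What we add is to inflate these balls until each contains a true mean, and to maximize the count over all guesses.

Later work allows weak separation in polynomial time, with heavier tools; we do not reprove those results. The conference paper~\cite{BKK22}, as described in the authors' talk abstract and in~\cite{DKLP23}, rounds a semidefinite program using Cheeger's inequality, and needs a separation factor polynomial in $k$ and $\log n$. Diakonikolas, Kane, Lee and Pittas~\cite{DKLP23} reach the optimal factor $O(1/\sqrt{w_0})$. They obtain candidate means from list-decodable mean estimation and prune them, in increasing order of scale, with a convex program. Their algorithm is given $w_0$, and returns exactly $k$ clusters under a quantitatively stronger sub-cluster condition. The recent estimators of Qing~\cite{Q26} and of Gassiat and Naulet~\cite{GN26} count singular values or eigenvalues above a threshold; their guarantees are for Gaussian mixtures with identity covariance.

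\subsection{Preliminaries}\label{sec:prel}

Let $P$ be the set of $n$ data points and $A$ the $n\times d$ matrix with these points as rows. We write $\|\cdot\|$ for the spectral norm, and put
\[
\mu_i=\mu(C_i),\qquad \sigma_0=\max_i\sigma(C_i),\qquad m=\frac{\sqrt n\log n}{100}.
\]
The conditions of~\cite{BKK20} are as follows.

\medskip\noindent
{\bf Minimum Weight Condition:} $|C_i|\ge w_0n$ for all $i$, and $n\ge 100/w_0^5$.

This gives $w_0^2n\ge 100^{2/5}n^{3/5}\ge 6n^{3/5}$. Since $\log n\le 6n^{1/10}$ in base $e$ or $2$, we have
\begin{equation}\label{eq:size}
k\le 1/w_0\qquad\text{and}\qquad m\le w_0^2n/100 .
\end{equation}
Each cluster has more than one point, so each $\sigma(C_i)$ is positive.

\medskip\noindent
{\bf Separation Condition:} Strong separation, or well-separatedness, means $|\mu_i-\mu_j|\ge\gamma\sigma_0$ for all $i\ne j$. Weak separation means $|\mu_i-\mu_j|\ge\gamma(\sigma(C_i)+\sigma(C_j))$ for all $i\ne j$. Throughout, $\gamma\ge 13000/w_0^4$.

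\medskip\noindent
{\bf No Tight Sub-cluster Condition:} A set $X\subseteq P$ satisfies \wntsc if\footnote{In the definition of \wntsc in~\cite{BKK20}, the threshold $m$ is misprinted as a bound on the ratio of the two sizes. The proofs there use it as stated here.}
\[
\sigma(S)^2\ge\frac{|S|^2}{125\,|X|^2}\,\sigma(X)^2\qquad\text{for all }S\subseteq X\text{ with }|S|\ge m .
\]
It satisfies \ntsc if the same inequalities hold after projecting onto any line. Taking the line along which $X$ has the largest variance shows that \ntsc implies \wntsc. The GT satisfies either condition if every $C_i$ does.

\medskip
We need two observations. Projected points are always counted with multiplicity.

\begin{claim}\label{cl:avg}
Let $S$ be a nonempty list of points and $c$ a point. Let $Z$ be a matrix with a row $y-c$ for each $y\in S$, and possibly other rows. Then $\sigma(S)$ and $|\mu(S)-c|$ are both at most $\|Z\|/\sqrt{|S|}$.
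\end{claim}
\begin{proof}
For every unit vector $v$,
\[
\frac1{|S|}\sum_{y\in S}\bigl(v\cdot(y-\mu(S))\bigr)^2+\bigl(v\cdot(\mu(S)-c)\bigr)^2
=\frac1{|S|}\sum_{y\in S}\bigl(v\cdot(y-c)\bigr)^2\le\frac{\|Z\|^2}{|S|}.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:sub}
Let $X\subseteq P$ satisfy \wntsc, and let $S\subseteq X$ have $|S|\ge n/t^2\ge m$, where $t>0$. Then
\[
\sigma(S)\le t\,\sigma(X)\qquad\text{and}\qquad|\mu(S)-\mu(X)|\le t\,\sigma(X)\le 12t^3\sigma(S).
\]
\end{claim}
\begin{proof}
The matrix with rows $y-\mu(X)$, $y\in X$, has norm $\sqrt{|X|}\,\sigma(X)\le\sqrt n\,\sigma(X)$, so Claim~\ref{cl:avg} gives the two bounds by $t\sigma(X)$. By \wntsc, $\sigma(X)\le\sqrt{125}\,t^2\sigma(S)$.
\end{proof}

Section~\ref{sec:id} proves Theorem~\ref{thm:ident} for completeness and is not used afterwards. Section~\ref{sec:poly} proves Theorem~\ref{thm:main}.

\section{An Exhaustive Procedure for Identifying $k$}\label{sec:id}

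The following is the argument of~\cite{BKK20} in compressed form.

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
The GT is a partition with $k$ parts that satisfy \wntsc. Consider any other partition whose parts satisfy it, and put $t=1/w_0$. If it has fewer than $k$ parts, then each $C_i$ meets some part $X_i$ in a set $S_i$ of size at least $|C_i|/k\ge n/t^2\ge m$, by~\eqref{eq:size}. Claim~\ref{cl:sub}, applied to $S_i\subseteq C_i$ and to $S_i\subseteq X_i$, gives
\[
|\mu_i-\mu(X_i)|\le t\sigma(C_i)+12t^3\sigma(S_i)\le 13t^4\sigma(C_i).
\]
But $X_i=X_j$ for some $i\neq j$, and this contradicts weak separation.
\end{proof}

\section{Polynomial Time Algorithm for Identifying $k$}\label{sec:poly}

In this section the GT obeys the hypotheses of Theorem~\ref{thm:main}.

\subsection{Counting the Clusters without knowing $w_0$}

The algorithm is in Figure~\ref{fig:alg}. As in~\cite{BKK20}, we treat the SVD as a polynomial time primitive. We use the Eckart--Young--Mirsky theorem: if $\Pi$ is the orthogonal projection onto the span of the top $\min(t,d)$ right singular vectors of $A$, then $\|A-A\Pi\|\le\|A-M\|$ for every matrix $M$ of rank at most $t$.

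\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
For each round $t=1,2,\ldots,\lfloor\sqrt{n/m}\rfloor$:
\begin{enumerate}
\item Let $\Pi$ project onto the span of the top $\min(t,d)$ right singular vectors of $A$, and let $\eta=\|A-A\Pi\|/\sqrt n$.
\item For each $x\in P$, let $r(x)$ be the least $r$ such that at least $n/t$ points $y\in P$ have $|\Pi y-\Pi x|\le r$. Let $B(x)$ be the closed ball in $\R^d$ with center $\Pi x$ and radius
\[
13t^3\bigl(r(x)+t\eta\bigr).
\]
\item Scan the balls from smallest to largest, keeping each one that is disjoint from all those kept so far. Let $k_t$ be the number kept.
\end{enumerate}
Output $\max_t k_t$.
\end{minipage}}
\caption{{\bf CountBalls($P$)}: finding $k$ from the data alone.}
\label{fig:alg}
\end{figure}

\paragraph{Analysis}
We first show that no round overcounts. This step does not use separation.

\begin{lemma}\label{lem:upper}
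In a round with $t\ge k$, every ball $B(x)$ contains one of $\mu_1,\ldots,\mu_k$. In every round, $k_t\le\min(t,k)$.
\end{lemma}
\begin{proof}
Let $t\ge k$, fix $x$, and put $\rho=r(x)+t\eta$. At least $n/t$ points $y$ have $|\Pi y-\Pi x|\le r(x)$, so some cluster $C_i$ contains a set $S$ of such points with $|S|\ge n/t^2\ge m$. Let $Z$ be the matrix with rows
\[
y-\Pi x=(\Pi y-\Pi x)+(y-\Pi y),\qquad y\in S .
\]
The first summands have length at most $r(x)$, and the second are rows of $A-A\Pi$. Hence
\[
\|Z\|\le\sqrt{|S|}\,r(x)+\sqrt n\,\eta\le\sqrt{|S|}\,\rho .
\]
By Claim~\ref{cl:avg}, $\sigma(S)\le\rho$ and $|\mu(S)-\Pi x|\le\rho$. By Claim~\ref{cl:sub}, $|\mu_i-\mu(S)|\le 12t^3\rho$. So $|\mu_i-\Pi x|\le 13t^3\rho$, that is, $\mu_i\in B(x)$.

The kept balls are disjoint, so $k_t\le k$ when $t\ge k$. In every round each kept ball holds at least $n/t$ of the $n$ projected points, so $k_t\le t$. This also covers the rounds with $t<k$.
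\end{proof}

Next we show that one round reaches $k$. This step does not use \wntsc.

\begin{lemma}\label{lem:lower}
The round $t=\lceil 2/w_0\rceil$ is executed, and it keeps at least $k$ balls of radius at most $39t^4\sigma_0$.
\end{lemma}
\begin{proof}
By~\eqref{eq:size}, $\max(2,k)\le t\le 3/w_0\le\sqrt{n/m}$, so the round is executed. Let $M$ be obtained from $A$ by replacing each point with the mean of its cluster. Its rank is at most $k\le t$, so
\[
n\eta^2\le\|A-M\|^2\le\sum_i|C_i|\,\sigma(C_i)^2\le n\sigma_0^2 .
\]
Fix $i$. Claim~\ref{cl:avg}, applied to the points $y-\Pi y$ for $y\in C_i$, with $c=0$ and $Z=A-A\Pi$, gives
\[
|\mu_i-\Pi\mu_i|\le\eta/\sqrt{w_0}\le t\sigma_0 .
\]
The range of $\Pi$ has dimension at most $t$, so the average of $|\Pi y-\Pi\mu_i|^2$ over $y\in C_i$ is at most $t\sigma_0^2$. By Markov's inequality, at least $(1-1/t)|C_i|\ge w_0n/2\ge n/t$ points $y\in C_i$ have $|\Pi y-\Pi\mu_i|\le t\sigma_0$. Let $x$ be one of them. Then $r(x)\le 2t\sigma_0$, so $B(x)$ has radius at most $39t^4\sigma_0$. Its center is within $2t\sigma_0$ of $\mu_i$.

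By the greedy rule, $B(x)$ meets a kept ball $B_i$ of no larger radius, possibly $B(x)$ itself. The center of $B_i$ is within $78t^4\sigma_0+2t\sigma_0\le 80t^4\sigma_0$ of $\mu_i$. Since $160t^4\le 12960/w_0^4<\gamma$, no point is this close to two of the means. So $B_1,\ldots,B_k$ are distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $\max_tk_t=k$. After one SVD, there are $O(n^{1/4})$ rounds, each taking $O(n^2(d+\log n))$ operations.
\end{proof}

\subsection{Recovering the Clusters}

The algorithm of~\cite{BKK20} also returns an approximate clustering, and one can be read off from our balls. Among the rounds with $k_t=k$, choose one whose largest kept radius is least. Assign each point of $P$ to the nearest center of a ball kept in that round.

\begin{corollary}\label{cor:cluster}
The centers can be labeled $c_1,\ldots,c_k$ so that, for each $i$, all but a fraction $w_0^7/10^4$ of $C_i$ is assigned to $c_i$.
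\end{corollary}
\begin{proof}
The round of Lemma~\ref{lem:lower} keeps exactly $k$ balls, all of radius at most $\delta=3200\sigma_0/w_0^4$. So the chosen round does too. By Lemma~\ref{lem:upper} it has $t\ge k$, and each of its $k$ disjoint balls contains a mean. Label the centers so that $|c_i-\mu_i|\le\delta$. Suppose $y\in C_i$ is assigned to $c_j$ with $j\ne i$, and let $v$ be the unit vector along $c_j-c_i$. Then
\[
v\cdot(y-\mu_i)\ge\tfrac12|c_j-c_i|-\delta\ge\tfrac12\gamma\sigma_0-2\delta\ge 100\sigma_0/w_0^4 .
\]
By Chebyshev's inequality, this holds for at most a fraction $w_0^8/10^4$ of $C_i$. Now sum over the at most $1/w_0$ choices of $j$.
\end{proof}

\end{document}
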